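\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\par\smallskip\noindent -- Step #1:\ }

\begin{document}
\title{\bf On Universality of level sets for a few quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small{\bf Abstract.}\; The level set of one quadratic function has at most two connected components and belongs to a short list of shapes, however many variables there are. We ask how much of this rigidity remains for the common level set of $m$ quadratic functions. We prove that every semialgebraic set of dimension $d\ge1$, whatever the number and the degrees of the polynomials defining it, is an affine image of the common level set of $d+2$ quadratic functions, and that $d+2$ cannot be lowered. In particular, three quadratic functions produce every semialgebraic curve. We also prove that every real algebraic subset of $\R^k$ is isomorphic to the common level set of $k+2$ quadratic functions, and that this number is optimal for $k\ge2$.

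\medskip
{\bf Key words.}\; Quadratic Mapping, Level Sets, Separation, Projection, Semialgebraic Sets, Quadratic Optimization.

{\bf Mathematics Subject Classification (2020).} 90C20, 90C26, 14P05, 14P10.
\end{quote}

\section{Introduction}

Let $f_i(x)=x^TA_ix+2a_i^Tx+c_i$, $i=1,\dots,m$, be real quadratic functions on $\R^n$, where the $A_i$ are symmetric and may be zero. Put $F=(f_1,\dots,f_m)$, and write $\{F=0\}$ and $\{F\le0\}$ for the common level set and the common sublevel set. For $m=1$, the following notion is due to Nguyen and Sheu \cite[2019]{NS}.

\begin{definition}
The level set $\{g=0\}$ \emph{separates} $\{F=0\}$ if $g$ has no zero on $\{F=0\}$ and takes both signs there.
\end{definition}

Nguyen, Chu and Sheu \cite[2020]{NCS} described this situation completely for $m=1$. A disconnected quadric has exactly two components, and whenever another quadric separates them, so does a hyperplane. Separation was then shown to govern the convexity of the joint range of two quadratic functions \cite[2022]{NCS2} and to complete the list of ways in which two quadratic equations can be unsolvable \cite[2026]{WSN}. These results rest on a list of possible shapes that does not depend on $n$. The paper \cite{NCS} ends by proposing to extend the method to separation on subsets of $\R^n$ and to problems of higher degree. Any such extension meets a prior question: \emph{which shapes can $m$ quadratic functions produce, when $m$ is fixed and $n$ is free?} Since auxiliary variables are always allowed in optimization, we make the question precise as follows.

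\begin{definition}
A set $S\subset\R^k$ is an \emph{$m$-shadow} if $S=\pi(\{F=0\})$ for some $n$, some $m$ quadratic functions $F$ on $\R^n$, and some affine map $\pi:\R^n\to\R^k$.
\end{definition}

Our main result, Theorem \ref{thm:shadow}, says that for $d\ge1$
\begin{center}
\emph{all semialgebraic sets of dimension $d$ are $m$-shadows\\ if and only if $m\ge d+2$.}
\end{center}
The sets need not be closed, bounded or smooth, and the representation is exact. The threshold is the same for sublevel sets. One may also ask that the projection lose no information. Theorem \ref{thm:iso} says that for $k\ge2$
\begin{center}
\emph{all algebraic subsets of $\R^k$ are isomorphic to level sets of\\ $m$ quadratic functions if and only if $m\ge k+2$.}
\end{center}

Sets defined by few quadratic functions are known to be special. For fixed $m$, polynomial-time algorithms were given by Barvinok \cite[1993]{Bar93}, Grigoriev and Pasechnik \cite[2005]{GP}, and Bienstock \cite[2016]{Bie}. The Betti numbers of such sets are polynomially bounded in $n$ (Barvinok \cite[1997]{Bar97}) and can be studied through the inertia of the forms $\sum u_iA_i$ (Agrachev and Lerario \cite[2012]{AL}). Degtyarev et al.\ \cite[2008]{DIK} showed that the intersection of three quadrics can have quadratically many components. Closest to our question, Basu and Zell \cite[2008]{BZ} studied the projections of such sets and bounded their low Betti numbers in terms of $n$.

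If $m$ is unrestricted, universality is classical. One introduces a new variable and a new equation for each multiplication, or uses a Veronese embedding as in Mumford \cite[1970]{Mum}. The number of equations then grows with the defining polynomials. The Br\"ocker--Scheiderer theorem \cite[Section 6.5]{BCR} bounds the number of inequalities for a basic open set by the dimension, but gives up control of their degrees. We know of no earlier result that keeps the degree equal to two and bounds the number of equations by the dimension alone.

Three properties follow at once from the definition.
\begin{itemize}
\item Every $m$-shadow is semialgebraic, by the Tarski--Seidenberg theorem.
\item Every $m$-shadow is an $(m+1)$-shadow.
\item Affine equations cost nothing, because $F$ can be restricted to the affine subspace which they define.
\end{itemize}
The next example shows how a few real equations can imply many.

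\begin{example}\label{ex:moment}
In the variables $t,z_0,\dots,z_N$, let
\[
f_1=\sum_{j<N}z_j^2-1,\qquad f_2=\sum_{j<N}z_jz_{j+1}-t,\qquad f_3=\sum_{j<N}z_{j+1}^2-t^2 .
\]
Then $t^2f_1-2tf_2+f_3=\sum_{j<N}(z_{j+1}-tz_j)^2$. Hence $\{F=0\}$ consists of two normalized moment curves $z_j=z_0t^j$, separated by $\{z_0=0\}$. The complex zero set, in contrast, has dimension at least $N-1$.
\end{example}

This device uses one equation for each free parameter and two more. A $d$-dimensional variety with no rational parametrization has to be cut out of a space of at least $d+1$ parameters, so the device needs at least $d+3$ equations for it. Most of our work goes into saving the last equation. We replace one parameter by an eigenvalue of a matrix that is skew with respect to a Lorentz form. This was suggested by the indefinite nets of quadrics without real zeros described by Blekherman and Dunbar \cite[2024]{BD}.

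Before starting, we record two classical results. A \emph{real variety} is defined over $\R$ and irreducible over $\C$, and $Y(\R)$ is its set of real points. Genus means geometric genus. We use the standard facts on dimension and stratification of semialgebraic sets from \cite{BCR}.

\begin{lemma}[\cite{Hir}]\label{lem:hir}
For every projective real variety $Z$ there are a smooth projective real variety $Y$ and a birational morphism $Y\to Z$, defined over $\R$, which is an isomorphism over the smooth locus of $Z$.
\end{lemma}

\begin{lemma}[\cite{Ful,GrH,GH}]\label{lem:curves}
\begin{enumerate}[\rm(i)]
\item A curve of degree $e$ has genus at most $e^2$. A curve which is an irreducible component of the complex zero set of $m$ quadratic functions has degree at most $2^m$. A non-constant rational map between irreducible curves does not raise the genus.
\item Let $\Gamma$ be a smooth projective real curve of genus $g$, and $p\in\Gamma(\R)$. The real points of its Jacobian form a compact abelian Lie group $\mathcal J$ of dimension $g$. The map $\Gamma(\R)^g\to\mathcal J$, $(q_i)\mapsto\sum[q_i-p]$, is a local diffeomorphism at each tuple of distinct points at which no nonzero regular differential vanishes simultaneously.
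\end{enumerate}
\end{lemma}

In the next section we give the construction, then the obstruction that matches it, and then the two theorems.

\section{Projection Theory for Level Sets}

Fix $d\ge1$. A polynomial in $(t,z)\in\R^d\times\R^N$ is called \emph{sos} if it is a sum of squares of polynomials that are affine in $t$ and linear in $z$. A \emph{pencil} is a real symmetric matrix with affine entries.

\begin{definition}
Let $M(t)-|t|^2I$ be an $N\times N$ pencil in $t\in\R^d$. We call $M$ \emph{admissible} if there are $b\in\R^N$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:adm}
z^TM(t)z+(b^Tz)^2-\varepsilon(1+|t|^2)|z|^2\quad\text{is sos.}
\end{equation}
Put
\[
\Sigma(M)=\{z\in\R^N: M(t)z=\lambda z\ \text{ for some } t\in\R^d \text{ and some }\lambda<0\}.
\]
A \emph{spectral cone} is a linear image of $\Sigma(M)$ for some admissible $M$.
\end{definition}

The first lemma produces the quadratic equations. It is essential that $M$ fails to be sos by only one square.

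\begin{lemma}\label{lem:gadget}
Every spectral cone is a linear image of $\{Q=0\}$, where $Q$ consists of $d+2$ quadratic forms and $\{Q=0\}=\{Q\le0\}$.
\end{lemma}
\begin{proof}
It suffices to treat $\Sigma(M)$. By \eqref{eq:adm}, $M(t)+bb^T=E(t)^TE(t)$, where the rectangular matrix $E(t)$ is affine in $t$ and injective for every $t$. For $w=(z,y)$ set
\[
J(t)w=(-E(t)^Ty,\ E(t)z),\qquad \beta=(b,0).
\]
The matrix $J(t)=J_0+\sum t_iJ_i$ is skew-symmetric.

\step1 We claim that $z\in\Sigma(M)$ if and only if there are $y$, $t$ and real numbers $s,\eta$ with
\begin{equation}\label{eq:lor}
J(t)w+s\beta=\eta w,\qquad \beta^Tw=\eta s,\qquad |w|^2=s^2 .
\end{equation}
The first two equations read $sb-E^Ty=\eta z$, $Ez=\eta y$ and $b^Tz=\eta s$. They give $Mz=\eta(E^Ty-sb)=-\eta^2z$. If $\eta=0$, then $Ez=0$ and $z=0$. In both cases $z\in\Sigma(M)$. Conversely, if $Mz=-\eta^2z$ with $\eta\ne0$, take $y=Ez/\eta$ and $s=b^Tz/\eta$. The first two equations hold, and $|w|^2-s^2=|z|^2+z^TMz/\eta^2=0$.

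\step2 For large $\kappa>0$, the form $\kappa^2\sum_{i=1}^d|w_i|^2-|\sum_{i=1}^d J_iw_i|^2$ in the vectors $w_1,\dots,w_d$ is positive semidefinite. Write it as $|\sum R_iw_i|^2$ and put $R(t)=\sum t_iR_i$. Then
\begin{equation}\label{eq:kappa}
|(J(t)-J_0)w|^2+|R(t)w|^2=\kappa^2|t|^2|w|^2 .
\end{equation}
With new vector variables $v$ and $h$, define
\[
\Psi(t)=|J(t)w+s\beta|^2-(\beta^Tw)^2+|v-R(t)w|^2-|h-\kappa st|^2 .
\]
By \eqref{eq:kappa},
\[
\Psi(t)=Q_0+\sum_{i=1}^dt_iQ_i+|t|^2Q_{d+1},\qquad Q_{d+1}=\kappa^2(|w|^2-s^2),
\]
where $Q_0,\dots,Q_{d+1}$ are quadratic forms in $(s,w,v,h)$. Since $w^TJ(t)w=0$, we have for all $t$ and $\eta$
\begin{equation}\label{eq:key}
\begin{split}
\Psi(t)+\frac{\eta^2}{\kappa^2}Q_{d+1}={}&|J(t)w+s\beta-\eta w|^2+|v-R(t)w|^2\\
&-(\beta^Tw-\eta s)^2-|h-\kappa st|^2 .
\end{split}
\end{equation}

Suppose that $Q=0$ at $(s,w,v,h)$. If $s=0$, then $w=0$. If $s\ne0$, the choice
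\begin{equation}\label{eq:choice}
t=h/(\kappa s),\qquad \eta=\beta^Tw/s
\end{equation}
removes the last two terms of \eqref{eq:key}, and \eqref{eq:lor} follows. So $z\in\Sigma(M)$.

Conversely, given a solution of \eqref{eq:lor}, put $v=R(t)w$ and $h=\kappa st$. Then $Q_{d+1}=0$. For every $t'$, \eqref{eq:key} and \eqref{eq:kappa} give
\[
\Psi(t')=|(J(t')-J(t))w|^2+|R(t'-t)w|^2-\kappa^2s^2|t'-t|^2=0 .
\]
Thus all the $Q_i$ vanish. We have shown that $\Sigma(M)$ is the projection of $\{Q=0\}$ to the coordinates $z$.

\step3 Let $\Lambda$ be the closed pointed convex cone of all $u\in\R^{d+2}$ with $u_0,u_{d+1}\ge0$ and $u_0u_{d+1}\ge u_1^2+\dots+u_d^2$. By \eqref{eq:key} and \eqref{eq:choice}, at each point with $s\neq0$ we have $\sum u_iQ_i\ge0$ for some unit vector $u\in\Lambda$. By compactness this also holds when $s=0$. Choose a basis of $\R^{d+2}$ in which all nonzero vectors of $\Lambda$ have positive coordinates, and replace the $Q_i$ by the corresponding linear combinations. At each point some strictly positive combination of the new forms is nonnegative. Hence $Q\le0$ implies $Q=0$.
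\end{proof}

Taking unions usually costs additional equations. For spectral cones it costs none.

\begin{lemma}\label{lem:union}
The union of two spectral cones in $\R^k$ is a spectral cone.
\end{lemma}
\begin{proof}
Let the cones be $\pi_j(\Sigma(M_j))$, $j=1,2$, where $M_j$ satisfies \eqref{eq:adm} with $b_j$ and a common $\varepsilon$. Put
\[
M(t)=M_1(t-ae_1)\oplus M_2(t+ae_1)
\]
with $a>0$ large. By \eqref{eq:adm}, $M_j(t)\succ0$ for large $|t|$, so the two blocks never have negative eigenvalues at the same $t$. Therefore
\[
\Sigma(M)=(\Sigma(M_1)\times\{0\})\cup(\{0\}\times\Sigma(M_2)),
\]
and $(z_1,z_2)\mapsto\pi_1z_1+\pi_2z_2$ maps this set onto the union.

It remains to check admissibility. Put $\beta_j=b_j^Tz_j$, $p=(t_1-a)\beta_1$ and $q=(t_1+a)\beta_2$. Choose $\delta>0$ with $\delta|b_j|^2\le\varepsilon/2$ for both $j$. By \eqref{eq:adm}, the polynomial
\[
z^TM(t)z+2(\beta_1+\beta_2)^2-\tfrac\varepsilon2(1+|t-ae_1|^2)|z_1|^2-\tfrac\varepsilon2(1+|t+ae_1|^2)|z_2|^2
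\]
is the sum of an sos polynomial and $\delta(p^2+q^2)+\beta_1^2+\beta_2^2+4\beta_1\beta_2$. As $q\beta_1-p\beta_2=2a\beta_1\beta_2$, the latter equals
\[
(\beta_1+q/a)^2+(\beta_2-p/a)^2+(\delta-a^{-2})(p^2+q^2),
\]
which is sos when $a^2\ge1/\delta$. Finally, for small $\varepsilon'>0$ the quadratic functions $\frac\varepsilon2(1+|t\pm ae_1|^2)-\varepsilon'(1+|t|^2)$ are nonnegative, so they are sums of squares of affine functions. Thus \eqref{eq:adm} holds with $b=\sqrt2\,(b_1,b_2)$ and $\varepsilon'$.
\end{proof}

By Lemma \ref{lem:union} we may now work locally. We begin with the kernels along the boundary of a linear matrix inequality.

\begin{lemma}\label{lem:pencil}
Let $\mathcal A(u)$ be a pencil in $u\in\R^{d+1}$. Suppose that $\mathcal A(u^\circ)\succeq0$ has a one-dimensional kernel $\R e$, and that $e^T\mathcal A(u)e$ is not constant. Then $u^\circ$ has arbitrarily small open neighborhoods $\Omega$ for which $\bigcup_{u\in\Omega}\ker\mathcal A(u)$ is a spectral cone.
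\end{lemma}
\begin{proof}
After a congruence and an affine change of $u=(u_0,\dots,u_d)$, we may assume that $u^\circ=0$, that $\mathcal A(0)=\diag(0,I)$ with $e$ the first basis vector, and that $e^T\mathcal A(u)e=u_0$. Substitute $u=rv$, and multiply the first row and the first column by $r^{-1/2}$. The result is $\diag(v_0,I)+\Delta_r(v)$, where $\Delta_r$ is linear in $v$ and tends to $0$ as $r\downarrow0$.

The open ball $|v|<1$ is parametrized by $v=(\rho-1,2t)/(\rho+1)$ with $\rho>|t|^2$. Multiplying the matrix by $\rho+1$ gives
\[
\rho\,(I+\Delta_r(1,0))+I-2ee^T+\Delta_r(-1,2t).
\]
A congruence by $(I+\Delta_r(1,0))^{-1/2}$ turns this into $\rho I+L_r(t)$, where the coefficients of the pencil $L_r$ tend to those of the constant pencil $I-2ee^T$. Let $M(t)=|t|^2I+L_r(t)$. With $b=\sqrt2\,e$ and $\varepsilon=\frac12$, the polynomial in \eqref{eq:adm} is a quadratic form in $(z,t_1z,\dots,t_dz)$ with a matrix that tends to $\frac12I$. So $M$ is admissible for small $r$. Writing $\lambda=|t|^2-\rho$, we see that $\Sigma(M)$ is the union of the kernels of $\rho I+L_r(t)$ over $\rho>|t|^2$. Up to an invertible linear map, this is $\bigcup_{|u|<r}\ker\mathcal A(u)$.
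\end{proof}

The next two lemmas pass from pencils to matrices of any degree. The first uses the Cayley transform, as in the theory of Nevanlinna representations \cite[2016]{ATY}.

\begin{lemma}\label{lem:res}
For every $D\ge1$ there are a pencil $L(\tau)$ in $\tau\in\R^d$ with $L(0)\succ0$, and a continuous function $\omega>0$ near $0$, with the following property. For each real polynomial $P$ of degree at most $D$, the function $\omega P$ is, near $0$, a linear combination of $1$ and the entries of $L(\tau)^{-1}$.
\end{lemma}
\begin{proof}
Take a word $j_1\dots j_\ell$ in the letters $1,\dots,d$ such that, for every $\alpha\in\{0,\dots,D\}^d$, some block of consecutive letters of $j_1\dots j_{\ell-1}$ contains each letter $j$ exactly $\alpha_j$ times. Define an orthogonal matrix $U$ by $Ue_p=e_{p+1}$ for $p<\ell$ and $Ue_\ell=-e_1$. As $U^\ell=-I$, the matrix $I-U$ is invertible, and $H=\ii(I+U)(I-U)^{-1}$ is Hermitian. Choose $c$ with $H+cI\succ0$ and put
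\[
t_j=c+\tau_j,\quad \zeta_j=\frac{t_j-\ii}{t_j+\ii},\quad T=\diag(t_{j_1},\dots,t_{j_\ell}),\quad Z=\diag(\zeta_{j_1},\dots,\zeta_{j_\ell}).
\]
Since $T=\ii(I+Z)(I-Z)^{-1}$, we have
\[
H+T=2\ii\,(I-U)^{-1}(I-UZ)(I-Z)^{-1}.
\]
So $I-UZ$ is invertible near $\tau=0$, and
\[
2\ii\,U(H+T)^{-1}(I-U)^{-1}=I-(I-U)(I-UZ)^{-1}.
\]
Hence the entries of $(I-UZ)^{-1}$ lie in the complex span $\mathcal E$ of $1$ and the entries of $(H+T)^{-1}$.

Put $\delta=\det(I-UZ)=1+\zeta_{j_1}\cdots\zeta_{j_\ell}$. Then $(I-UZ)^{-1}=\delta^{-1}\sum_{i=0}^{\ell-1}(UZ)^i$, and for $p\le q$ its $(q,p)$ entry is $\zeta_{j_p}\cdots\zeta_{j_{q-1}}/\delta$. Thus $\zeta^\alpha/\delta\in\mathcal E$ for all $\alpha\in\{0,\dots,D\}^d$. The polynomials $(t_j-\ii)^a(t_j+\ii)^{D-a}$, $0\le a\le D$, span all polynomials of degree at most $D$ in $t_j$. It follows that $\omega_1P\in\mathcal E$ for all our $P$, where
\[
\omega_1=\frac{\mathrm{const}}{\delta\prod_{j=1}^d(t_j+\ii)^D},\qquad \omega_1(0)=1 .
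\]
Take $\omega=\operatorname{Re}\omega_1$, and let $L$ be the real symmetric $2\ell\times2\ell$ matrix representing $H+T$. The entries of $L^{-1}$ include the real and imaginary parts of those of $(H+T)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:eig}
Let $G(\tau)$ be a symmetric $N\times N$ polynomial matrix in $\tau\in\R^d$ whose largest eigenvalue $\mu(\tau)$ is simple at $\tau=0$, with eigenvector $\xi(\tau)$. Let $P(\tau)$ be a polynomial matrix with $N$ columns. Then $0$ has arbitrarily small open neighborhoods $\Omega$ for which $\bigcup_{\tau\in\Omega}\R\,P(\tau)\xi(\tau)$ is a spectral cone.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:res} with $D$ at least the degrees of $G$ and $P$. Let $c_j$ run through the standard basis vectors and their pairwise sums. The functions $\rho_j=c_j^TL^{-1}c_j$ span the entries of $L^{-1}$, so
\[
\omega G=G_0+\sum_j\rho_jG_j
\]
with constant symmetric matrices $G_0$ and $G_j$. Choose $\gamma$ so that every $G_j+\gamma I$ is the square of a matrix $C_j\succ0$, and put $\rho=\gamma\sum\rho_j$. Let $\mathcal A(\lambda,\tau)$ be the pencil of the following quadratic form in $x\in\R^N$ and vectors $y_j$:
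\[
x^T(\lambda I-G_0)x-2\sum_jy_j^T(c_j\otimes C_jx)+\sum_jy_j^T(L(\tau)\otimes I)y_j .
\]
With $y_j^*=L^{-1}c_j\otimes C_jx$, this form equals
\[
x^T\big((\lambda-\rho)I-\omega G\big)x+\sum_j(y_j-y_j^*)^T(L\otimes I)(y_j-y_j^*).
\]
So Lemma \ref{lem:pencil} applies at $u^\circ=(\rho(0)+\omega(0)\mu(0),\,0)$. Near $u^\circ$ the pencil is singular exactly on the graph $\lambda=\rho+\omega\mu$, where its kernel is spanned by
\[
\big(\xi,\ (L^{-1}c_j\otimes C_j\xi)_j\big).
\]
As the $C_j$ are invertible, each product of an entry of $L^{-1}$ with an entry of $\xi$ is a linear function of this vector, with coefficients independent of $\tau$. By Lemma \ref{lem:res}, so is $\omega P\xi$. Applying this linear map to the cone of Lemma \ref{lem:pencil} proves the claim.
\end{proof}

All conjugates of an eigenvalue of a symmetric matrix are real, which is false for a general algebraic function. We overcome this by changing the parametrization. The use of the real Jacobian in the next proof follows Scheiderer \cite[Section 2]{Sch}.

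\begin{lemma}\label{lem:real}
Let $Y$ be a smooth projective real variety of dimension $d$, and $p\in Y(\R)$. There are an affine open set $Y_0\subset Y$ and a finite morphism $t:Y_0\to\mathbb A^d$, both defined over $\R$, such that the fiber $t^{-1}(0)$ is reduced, consists of real points, and contains $p$.
\end{lemma}
\begin{proof}
By Bertini's theorem and the connectedness of hyperplane sections, general real linear forms $h_1,\dots,h_{d-1}$ vanishing at $p$ cut $Y$ transversally in a smooth irreducible curve $\Gamma$. Let $g$ be its genus, and let $H$ be a real hyperplane divisor on $\Gamma$, of degree $e$. Let $A\subset\Gamma(\R)$ be an open arc containing $p$, and let $\mathcal J^0$ be the identity component of $\mathcal J$.

Let $B\subset A^g$ be the open set on which the map of Lemma \ref{lem:curves}(ii) is a local diffeomorphism. It is non-empty, since no nonzero regular differential vanishes on all of $A$. Its image is open in the compact connected group $\mathcal J^0$. Hence the sum of $n$ copies of this image is $\mathcal J^0$ for some $n\ge3$.

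Take a large multiple $\nu$ of the index $[\mathcal J:\mathcal J^0]$, with $r=\nu e>ng$. Then $[\nu H-rp]\in\mathcal J^0$, so the equation
\[
\sum_{i=1}^{r-1}[q_i-p]=[\nu H-rp]
\]
has a solution $(q_i)\in B^n\times A^{r-1-ng}$. Any two coordinates of a solution can be moved slightly and independently, because the change can be compensated within a factor $B$ containing neither. So each of the conditions $q_i\ne q_j$ and $q_i\ne p$ is open and dense among the solutions. We obtain a divisor $p+\sum q_i$ of distinct real points that is linearly equivalent to $\nu H$. As $\nu$ is large, it is cut out on $\Gamma$ by a real form $h_d$ of degree $\nu$.

Choose a real linear form $h_0$ vanishing at none of these points. The forms $h_0^\nu,\dots,h_{d-1}^\nu,h_d$ have no common zero on $Y$, so they define a finite morphism $Y\to\PP^d$. Therefore
\[
t=(h_1/h_0,\dots,h_{d-1}/h_0,\ h_d/h_0^\nu)
\]
is finite on $Y_0=Y\cap\{h_0\ne0\}$. Its fiber over $0$ is $p+\sum q_i$.
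\end{proof}

\begin{lemma}\label{lem:local}
Let $Y$ and $p$ be as in Lemma \ref{lem:real}, and let $\varphi=(\varphi_0,\dots,\varphi_k)$ be real rational functions regular at $p$. Then $p$ has arbitrarily small open neighborhoods $\Omega\subset Y(\R)$ for which $\R\,\varphi(\Omega)$ is a spectral cone.
\end{lemma}
\begin{proof}
Take $Y_0$ and $t$ from Lemma \ref{lem:real}, and write $t^{-1}(0)=\{p_1,\dots,p_r\}$ with $p_r=p$. After clearing a denominator that does not vanish at $p$, we may assume $\varphi_i\in\R[Y_0]$. Choose $\theta\in\R[Y_0]$ and real numbers $a_j$ with
\[
\theta(p_1)<a_1<\theta(p_2)<\dots<a_{r-1}<\theta(p_r),
\]
and put $W(\lambda)=\prod_j(\lambda-a_j)$.

\step1 Let $\mathcal O$ be the ring of real rational functions of $t$ that are regular at $0$. By Nakayama's lemma, $1,\theta,\dots,\theta^{r-1}$ generate the finite $\mathcal O$-module $\R[Y_0]\otimes_{\R[t]}\mathcal O$. Thus $\chi(t,\theta)=0$ for a monic $\chi\in\mathcal O[\lambda]$ of degree $r$, and each $\varphi_i$ is a polynomial in $\theta$ of degree less than $r$ over $\mathcal O$. Divide these polynomials by $W$ and expand in partial fractions. Near $p$ we obtain
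\begin{equation}\label{eq:pf}
\theta=c_0(t)+\sum_{j=1}^{r-1}\frac{c_j(t)}{\theta-a_j},\qquad
\frac{\varphi_i}{W(\theta)}=\varphi_{i0}(t)+\sum_{j=1}^{r-1}\frac{\varphi_{ij}(t)}{\theta-a_j},
\end{equation}
with all coefficients in $\mathcal O$. The roots of $\chi(0,\lambda)$ are the $\theta(p_j)$, and the roots of $W$ interlace them. Hence $c_j(0)=-\chi(0,a_j)/W'(a_j)>0$ for $j\ge1$.

\step2 Substitute $t=\varepsilon\tau/(1+|\tau|^2)$. Since the fiber is reduced, $t$ is a system of local coordinates on $Y(\R)$ at $p$, and so is $\tau$. For $j\ge1$ write $c_j=n_j/q^2$ with polynomials satisfying $n_j(0)>0$ and $q(0)\ne0$, and take $2D\ge\max\deg n_j$. The polynomial $(1+|\tau|^2)^{2D}n_j(t)$ has degree at most $4D$ in $\tau$, and it tends to $n_j(0)(1+|\tau|^2)^{2D}$ as $\varepsilon\to0$. The limit has a positive definite diagonal Gram matrix in the monomials of degree at most $2D$. So for a small $\varepsilon>0$ we have
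\[
c_j=\sum_l\gamma_{jl}(\tau)^2,
\]
where the $\gamma_{jl}$ are rational and regular at $0$. For each $j$, some $\gamma_{jl}(0)$ is nonzero.

\step3 As in Fiedler \cite[1990]{Fie}, form the arrow matrix and the vector
\[
G(\tau)=\begin{pmatrix}c_0&\gamma^T\\ \gamma&\diag(a_j)_{j,l}\end{pmatrix},\qquad
\xi=\Big(1,\ \Big(\frac{\gamma_{jl}}{\theta-a_j}\Big)_{j,l}\Big),
\]
where $\gamma=(\gamma_{jl})_{j,l}$. By \eqref{eq:pf}, $G\xi=\theta\xi$. Near $p$ we have $\theta>a_j$ for all $j$, so Cauchy's interlacing theorem shows that $\theta$ is the largest eigenvalue and is simple. Again by \eqref{eq:pf}, $\varphi=W(\theta)P(\tau)\xi$ for a rational matrix $P$ regular at $0$. Multiply $G$ and $P$ by a common denominator that is positive at $0$, and apply Lemma \ref{lem:eig}.
\end{proof}

This completes the construction. The obstruction comes from curves of small genus.

\begin{proposition}\label{prop:obs}
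Let $m\ge0$, and let $Y\subset\C^k$ be an algebraic set containing no irreducible curve of genus at most $4^m$. Let $X\subset\R^n$ be the common zero set of $m$ quadratic forms $x^TQ_ix$. Let $U\subset\R^n$ be open and semialgebraic, and let $\varphi$ be a real rational map whose denominators have no zero on $U$. If $\varphi(X\cap U)\subset Y$, then
\[
\dim\varphi(X\cap U)\le\max\{0,m-2\}.
\]
\end{proposition}
\begin{proof}
We use induction on $m$. The case $m=0$ is covered by Step 1. Write $Q(u)=\sum u_iQ_i$ and $K_u=\ker Q(u)$.

\step1 Let $x\in X\cap U$ be a point at which $Q_1x,\dots,Q_mx$ are linearly independent. Near $x$, the complex zero set is a manifold which complexifies $X$, so $\varphi$ maps it into $Y$. Take a nonzero tangent vector $v$ at $x$. Cut by the affine subspace through $x$ whose direction is spanned by $v$ and a complement of the tangent space. The component of the section through $x$ is a curve, smooth at $x$ and tangent to $v$. By Lemma \ref{lem:curves}(i) its genus is at most $4^m$, so $\varphi$ is constant on it and $d\varphi(v)=0$. Therefore $\varphi$ is locally constant on the semialgebraic set of such points, and takes finitely many values there.

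\step2 Every other point of $X\cap U$ lies in $K_u$ for some unit vector $u\in\R^m$. The unit sphere is a finite union of smooth semialgebraic manifolds $T$ on each of which $Q(u)$ has constant rank. Fix such a $T$, of dimension $p$, and put $X_T=\bigcup_{u\in T}X\cap K_u\cap U$.

Let $u(s)$ be a smooth path in $T$, and let $z\in K_{u(0)}$. As the rank is constant, $z$ extends to a smooth path $z(s)\in K_{u(s)}$. Differentiating $Q(u(s))z(s)=0$ and multiplying by $z^T$ gives $z^TQ(u'(0))z=0$. So the forms $Q(v)$ vanish on $K_u$ for all $v$ in the $(p+1)$-dimensional space spanned by $u$ and the tangent space of $T$. Consequently the restrictions of $Q_1,\dots,Q_m$ to $K_u$ span a space of dimension at most $m-p-1$. By induction,
\begin{equation}\label{eq:fib}
\dim\varphi(X\cap K_u\cap U)\le\max\{0,m-p-3\}.
\end{equation}
Hence $\dim\varphi(X_T)\le\max\{p,m-3\}$. This suffices when $p\le m-2$.

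\step3 Let $p=m-1$. By Step 2, $K_u\subset X$ for every $u$ in the open cone over $T$. By Cramer's rule, the set of pairs $(u,x)$ with $u$ in this cone and $x\in K_u\cap U$ is locally parametrized by rational maps on Euclidean balls. As $Y$ contains no rational curve, $\varphi$ is constant along every segment in such a ball. So $\varphi(X_T)$ is finite.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:shadow}
Let $d\ge1$. Every semialgebraic set of dimension at most $d$ is an $m$-shadow if and only if $m\ge d+2$. More precisely:
\begin{enumerate}[\rm(i)]
\item Every such set is an affine image of $\{F=0\}$, where $F$ consists of $d+2$ quadratic functions and $\{F=0\}=\{F\le0\}$.
\item There is a compact smooth algebraic set of dimension $d$ which is not a polynomial image of any set defined by at most $d+1$ quadratic equations and inequalities.
\end{enumerate}
\end{theorem}
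\begin{proof}
{[Proof for sufficiency]} Let $S\subset\R^k$ have dimension at most $d$. If $S$ is empty, take $f_i=1$. Otherwise, $S$ is a finite union of sets $\{q=0,\ p_1>0,\dots,p_l>0\}$. Each of them is the projection of the algebraic set
\[
V=\{(x,y): q(x)=0,\ y_i^2p_i(x)=1\ \text{ for } i=1,\dots,l\}\subset\R^{k+l}.
\]
The projection has finite fibers, so $\dim V\le d$.

Apply Lemma \ref{lem:hir} to the projective closures of the irreducible components of the real algebraic set $V$. Smooth real points lift to real points. The singular ones form an algebraic set of smaller dimension, to which we apply the same procedure. We get finitely many real morphisms $\psi:Y\to\PP^{k+l}$ from smooth projective real varieties such that
\[
V=\R^{k+l}\cap\bigcup\psi(Y(\R)).
\]
Replacing $Y$ by its product with a projective space, we may assume $\dim Y=d$.

Near a point $p\in Y(\R)$, write $\psi=(\varphi_0:\dots:\varphi_{k+l})$ with regular functions, and put $\varphi=(\varphi_0,\dots,\varphi_k)$. Lemma \ref{lem:local} gives a neighborhood $\Omega$ of $p$ on which this formula holds and for which $\R\,\varphi(\Omega)$ is a spectral cone. Finitely many such neighborhoods cover the compact sets $Y(\R)$. By Lemma \ref{lem:union}, the union $K\subset\R^{k+1}$ of the resulting cones, taken over all $V$ and $Y$, is a spectral cone. By construction,
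\[
S=\{x\in\R^k:(1,x)\in K\}.
\]
Lemma \ref{lem:gadget} gives $K=\pi(\{Q=0\})$ with $\pi=(\pi_0,\dots,\pi_k)$ linear. Let $F$ be the restriction of $Q$ to the hyperplane $\{\pi_0=1\}$. This proves (i).

\medskip\noindent
{[Proof for necessity]} Let $C=\{x^{2r}+y^{2r}=1\}\subset\C^2$, with $r$ so large that its genus $(2r-1)(r-1)$ exceeds $4^{d+1}$. Put $Y=C^d$ and $S=Y\cap\R^{2d}$, a smooth $d$-dimensional torus. Every irreducible curve in $Y$ dominates one of the factors, so its genus exceeds $4^{d+1}$.

Suppose that $S$ is the image, under a polynomial map $\pi$, of a set defined by at most $d+1$ quadratic equations and inequalities. Divide this set according to which of the functions vanish. Each part is the intersection of an open semialgebraic set with a level set of at most $d+1$ quadratic functions. Homogenize with a variable $x_0>0$, and apply Proposition \ref{prop:obs} to $\varphi=\pi(x/x_0)$. The image of each part has dimension at most $d-1$, a contradiction.
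\end{proof}

Two real algebraic sets are \emph{isomorphic} if there is a bijection between them which, like its inverse, is given by rational functions with non-vanishing denominators. Isomorphic sets are homeomorphic. For a hypersurface, this stronger requirement can cost one more equation than Theorem \ref{thm:shadow} does.

\begin{theorem}\label{thm:iso}
Let $k\ge2$. Every algebraic set $V\subset\R^k$ is isomorphic to a level set of $m$ quadratic functions if and only if $m\ge k+2$.
\end{theorem}
\begin{proof}
{[Proof for sufficiency]} We extend Example \ref{ex:moment}. Let $V=\{p_1=\dots=p_l=0\}$, and take an even $D\ge\max\deg p_j$. Put $h=(1+|x|^2)^{D/2}$. Then $h^2=\sum_{|\alpha|\le D}w_\alpha x^{2\alpha}$ with all $w_\alpha>0$. Introduce variables $z_\alpha$ for $|\alpha|\le D+1$, and for $p=\sum p_\alpha x^\alpha$ write $\hat p(z)=\sum p_\alpha z_\alpha$. With sums over $|\alpha|\le D$, let
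\begin{gather*}
f_0=\sum_\alpha w_\alpha z_\alpha^2-1,\qquad f_i=\sum_\alpha w_\alpha z_\alpha z_{\alpha+e_i}-x_i\quad(1\le i\le k),\\
f_{k+1}=\sum_{i,\alpha}w_\alpha z_{\alpha+e_i}^2-|x|^2+(\hat h(z)-1)^2+\sum_j\hat p_j(z)^2 .
\end{gather*}
Then
\[
|x|^2f_0-2\sum_{i=1}^kx_if_i+f_{k+1}=\sum_{i,\alpha}w_\alpha(z_{\alpha+e_i}-x_iz_\alpha)^2+(\hat h-1)^2+\sum_j\hat p_j^{\,2}.
\]
So $F=0$ forces $z_\alpha=x^\alpha/h(x)$ and $x\in V$. Conversely, all these points satisfy $F=0$. Thus $(x,z)\mapsto x$ is an isomorphism from $\{F=0\}$ onto $V$.

\medskip\noindent
{[Proof for necessity]} Put $d=k-1$. It suffices to exclude $m=d+2$. Let $C_1,\dots,C_d$ be general small real perturbations of Fermat curves, with distinct genera greater than $4^m$. They have real points and no non-trivial automorphisms. Let $Y=C_1\times\dots\times C_d$.

The variety $Y$ has no non-trivial birational automorphism. Indeed, the product of the projective curves contains no rational curve, so its birational automorphisms are morphisms. By the de Franchis theorem, each component of such a morphism depends on only one factor, and the factors are pairwise non-isomorphic.

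A general real linear projection maps $Y$ birationally onto a hypersurface of $\C^k$. Let $V$ be the set of real points of this hypersurface, and suppose that $V$ is isomorphic to a level set of $m$ quadratic functions on $\R^n$. The Zariski closure $Z\subset\PP^n$ of that level set is a real variety of dimension $d$, with a real birational map $\varphi$ to $Y$. Let $X\subset\R^{n+1}$ be the zero set of the homogenized forms $Q_i$. We keep the notation of Proposition \ref{prop:obs}.

Choose a real form $q$, divisible by $x_0$, such that $Z^\circ=Z\cap\{q\ne0\}$ is non-empty and smooth, $\varphi$ is regular and injective on $Z^\circ$, and $(Q_1x,\dots,Q_mx)$ has constant rank on $Z^\circ$. With $U=\{q\ne0\}$, the set $X\cap U$ is the cone over $Z^\circ(\R)$. The rank is less than $m$, by Step 1 of Proposition \ref{prop:obs}.

\step1 \emph{The multiplier is unique.} The set
\[
\mathcal I=\{(u,x)\in\PP^{m-1}\times Z^\circ: Q(u)x=0\}
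\]
is a projective bundle over $Z^\circ$, and its real points are Zariski dense. Let $H$ be the closure of its image in $\PP^{m-1}$, and $p=\dim H$. Take a general real point $(u,x)\in\mathcal I$. Then $H$ is smooth at $u$, the map $\mathcal I\to H$ is a submersion at $(u,x)$, and $Q(\cdot)$ has constant rank on a neighborhood $T$ of $u$ in $H(\R)$, which we lift to the sphere.

We have $\dim\varphi(X_T)=d=m-2$. Steps 2 and 3 of Proposition \ref{prop:obs} therefore force $p=d$. It follows that the restrictions of the $Q_i$ to $K_u$ are multiples of a single form $q_u$, where we take $q_u=0$ if they all vanish. By \eqref{eq:fib},
\begin{equation}\label{eq:lines}
X\cap K_u\cap U\ \text{ lies in finitely many lines through } 0 .
\end{equation}
So $\dim\mathcal I=d$, and $\mathcal I$ is the graph of a generically finite map $\sigma:Z^\circ\to H$. In particular, the constant rank above is $m-1$.

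\step2 \emph{The map $\sigma$ is birational.} Suppose first that a general point $x'\in Z$ lies in the radical of $q_{\sigma(x')}$. The radical of $q_u$ is a linear subspace of $X$ containing $x$, so it is a line by \eqref{eq:lines}. Hence $\deg\sigma=1$. Otherwise, $x$ is a smooth point of the real quadric $\{q_u=0\}\subset K_u$. Then \eqref{eq:lines} gives $\dim K_u=2$, so $\deg\sigma\le2$. Degree two would produce a birational involution of $Y$, which does not exist.

\step3 \emph{After a change of sign, $Q(u)$ has at most $m-1$ negative eigenvalues.} This is the usual second-order condition. Complete $Q(u)$ to a system equivalent to $Q_1,\dots,Q_m$. The other $m-1$ forms define a manifold near $x$, whose tangent space $N$ has codimension $m-1$. On this manifold the form $Q(u)$ has a critical zero at $x$, with second-order term $Q(u)|_N$. If $Q(u)|_N$ were indefinite, it would have a regular zero. Rescaling and the implicit function theorem would then give points of $X\cap U$ at which the rank is $m$. So $Q(u)|_N$ is semidefinite.

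\step4 \emph{The degree $e$ of $H$ is at most $m$.} Let $\mathcal K\subset\PP^n$ be the closure of the union of the kernels of the complex matrices $Q(v)$ of maximal rank. If it is non-empty, it has a real rational parametrization, whose real values lie in $X$ by Step 3 of Proposition \ref{prop:obs}. If $Z\subset\mathcal K$, then $x_0$ does not vanish on all of $\mathcal K$, so $\mathcal K\subset Z$. This would make $Y$ unirational. Hence $Z\not\subset\mathcal K$.

A general real line $u+\lambda v$ meets $H$ at $e$ distinct complex values $\lambda_1=0,\lambda_2,\dots,\lambda_e$. By Step 2 these correspond to points $x^1=x,x^2,\dots,x^e$ of $Z\setminus\mathcal K$. We claim that $x^2,\dots,x^e$ are linearly independent modulo $\ker Q(u)$. If not, there is a relation $\sum_{j=1}^ez_j=0$ with $z_j\in\ker Q(u+\lambda_jv)$, in which some $z_j$ is a nonzero multiple of $x^j$. Then
\[
Q(u+\lambda v)\sum_i\frac{z_i}{\lambda-\lambda_i}=Q(v)\sum_iz_i=0 .
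\]
Letting $\lambda\to\lambda_j$ gives $x^j\in\mathcal K$, a contradiction.

For $i\ne j$, the matrix $Q(u)$ is a linear combination of two matrices which annihilate $x^i$ and $x^j$ respectively. So $(x^i)^TQ(u)x^j=0$. The same holds for $i=j$, because $x^j\in Z$. As $\sigma$ is real and birational, the span of $x^2,\dots,x^e$ is stable under conjugation. It therefore gives a real totally isotropic subspace of dimension $e-1$ for the nondegenerate form induced by $Q(u)$ on $\R^{n+1}/K_u$. By Step 3, $e-1\le m-1$.

\smallskip
Thus $Y$ is birational to a hypersurface of degree at most $m$. Its general plane sections give curves in $Y$ of genus at most $m^2\le4^m$. This contradiction finishes the proof.
\end{proof}

\begin{remark}\label{rem:gap}
The hypersurface $V\subset\R^k$ just used is a $(k+1)$-shadow by Theorem \ref{thm:shadow}. It is not a $k$-shadow, as one sees by composing with its birational map to $Y$ in Proposition \ref{prop:obs}. So it needs exactly $k+1$ equations as a projection and exactly $k+2$ up to isomorphism.
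\end{remark}

The two theorems have the following consequences for optimization and for separation.

\begin{corollary}\label{cor}
Let $d\ge1$.
\begin{enumerate}[\rm(a)]
\item Let $g$ be a semialgebraic function on a semialgebraic set $S$ of dimension at most $d$. There are $d+2$ quadratic functions $F$, an affine function $\ell$ and an affine map $\pi$ such that $\pi(\{F\le0\})=S$ and $\ell=g\circ\pi$ on $\{F\le0\}$. In this sense every polynomial optimization problem in $d$ variables is a problem with an affine objective and $d+2$ quadratic constraints.
\item For any non-empty semialgebraic sets $S^-,S^+\subset\R^k$ of dimension at most $d$, some level set of $d+2$ quadratic functions is separated by a hyperplane into two parts which project onto $S^-$ and $S^+$.
\item Let $g$ be a polynomial of any degree which has no zero on an algebraic set $V\subset\R^k$ and takes both signs there. Then $V$ is isomorphic to a level set of $k+2$ quadratic functions in such a way that $V\cap\{g<0\}$ and $V\cap\{g>0\}$ become the two sides of a separating hyperplane.
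\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem \ref{thm:shadow} to the graph of $g$. For (b), apply it to $(S^-\times\{-1\})\cup(S^+\times\{1\})$. For (c), take $D\ge\deg g$ in the sufficiency part of Theorem \ref{thm:iso}, which is valid for all $k\ge1$. On the level set we have $\hat g(z)=g(x)/h(x)$.
\end{proof}

\section{Discussion}

The separation theory of \cite{NCS} depends on a list of shapes that is independent of the number of variables. Corollary \ref{cor}(b) shows that there is no comparable list for a level set of three quadratic functions, even when the separating set is a hyperplane. Any extension to more functions has to involve $n$ or assume some regularity. Step 1 of Proposition \ref{prop:obs} shows that linear independence of the gradients is already a real restriction. Without it, Theorem \ref{thm:iso} and the Nash--Tognoli theorem \cite{Tog} in $\R^{2d+1}$ realize every closed smooth $d$-manifold as a level set of $2d+3$ quadratic functions.

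Two questions remain open. First, the number of variables in Theorem \ref{thm:iso} is polynomial in the degree when $k$ is fixed, whereas our proof of Theorem \ref{thm:shadow} uses resolution and compactness and gives no bound on it. Second, for $k\ge2$ the least $m$ such that all semialgebraic subsets of $\R^k$ are $m$-shadows is $k+1$ or $k+2$, by Theorem \ref{thm:shadow} and Remark \ref{rem:gap}. Only sets with interior points can need the larger number, and we do not know whether any of them does.

\end{document}
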